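# What Is an Ordering Worth? Minimax Covariance Estimation with Unlabeled Variables

Claude

*Autonomous unpublished manuscript*

Commenting on Cai and Zhou (2012a), Xue and Zou (2012) compared tapering, which needs the variables to be ordered, with thresholding, which does not, and sought an estimator with the advantages of both. The underlying question is how much is lost by not knowing which variable is which. We answer it for arbitrary entrywise bounds on the covariance matrix, and for a class of operator norms that includes the $\ell_w$ norms of Sun and Zhang (2012). One explicit formula gives the minimax rate when the labels are unknown, and one estimator attains it in all these norms at once. In particular, a factor $\log p$ in sample size makes up for the missing labels.

## 1. Unlabeled Decay Spaces

We observe independent $X_1,\dots,X_n\sim N_p(0,\Sigma)$ and put $S=n^{-1}\sum_l X_lX_l^T$. We assume $p\ge3$ and $\log p\le n$, fix $\rho\ge2$, and write $\lambda=\sqrt{\log p/n}$. Inequalities, absolute values and minima ($\wedge$) of matrices are entrywise.

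An *envelope* is a symmetric nonnegative $p\times p$ matrix $A$ with zero diagonal. Its relabeling by a permutation $\pi$ is $A^\pi=(a_{\pi(i)\pi(j)})$. Define

$$\mathcal E(A)=\{\Sigma:\ |\sigma_{ij}|\le a_{ij}\text{ for }i\ne j,\ \|\Sigma\|_2\le\rho\},\qquad \mathcal E^*(A)=\bigcup_\pi\mathcal E(A^\pi).$$

Up to constants, the envelopes $M|i-j|^{-\alpha-1}$ and $M\eta^{|i-j|}$ give the polynomial and geometric decay spaces $\mathcal H_\alpha$ and $\mathcal A_\eta$. Other envelopes describe spatial, seasonal, block or network dependence.

We call a matrix norm *admissible* if $\|\Delta\|=\sup\{|\Delta x|_F:|x|_E\le1\}$, where the vector norms $E,F$ are invariant under permutations and sign changes, $|e_1|_E=|e_1|_F=1$, and $|\cdot|_F\le|\cdot|_E$. Examples are the matrix $\ell_w$ norms $\|\cdot\|_w$ and all $\ell_u\to\ell_w$ norms with $u\le w$. Let

$$R_n(\mathcal E)=\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal E}\mathrm E\|\hat\Sigma-\Sigma\|^2 .$$

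An estimator is permutation-invariant if relabeling the variables relabels the estimate. Averaging over relabelings shows that $R_n(\mathcal E^*(A))$ is also the smallest maximum risk of such an estimator over $\mathcal E(A)$.

The rate is governed by

$$\omega(A,t)=\max_{B\in\mathcal K(A,t)}\|B+B^T\|,\qquad \mathcal K(A,t)=\Big\{B:\ 0\le B\le A,\ \max_i\sum_j b_{ij}^2\le t^2\Big\}.$$

The matrices $B$ need not be symmetric. We write $\omega_w$ when the norm is $\|\cdot\|_w$.

**Theorem 1.** *Let $A$ be any envelope with $\omega_2(A,\lambda)\le1$. There is a single permutation-invariant estimator such that, for every admissible norm,*

$$\sup_{\mathcal E^*(A)}\mathrm E\|\hat\Sigma-\Sigma\|^2\le C\{\lambda^2+\omega(A,\lambda)^2\}.\tag{1.1}$$

*If also $n\,\omega_2(A,\lambda)^2\le p^{1-\delta}$ for some $\delta>0$, then, for every admissible norm,*

$$R_n(\mathcal E^*(A))\asymp\frac{\log p}{n}+\omega\Big(A,\sqrt{\frac{\log p}{n}}\Big)^2.\tag{1.2}$$

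*The constants depend only on $\rho$ and $\delta$.*

The first condition says that the spectral rate is bounded. The second says that it improves on the unstructured rate $p/n$ by a power of $p$, and it follows from the first when $n\le p^{1-\delta}$. Some such condition is needed, since relabeling does nothing to a constant envelope. The next comparison does not require it.

**Theorem 2.** *For every envelope with $\omega_2(A,\lambda)\le1$ and every admissible norm,*

$$R_n(\mathcal E(A))\le R_n(\mathcal E^*(A))\le C\min\big\{R_{\lceil n/\log p\rceil}(\mathcal E(A)),\ \log p\cdot R_n(\mathcal E(A))\big\},\tag{1.3}$$

*where $C$ depends only on $\rho$.*

Together, the two theorems also determine the risk with known labels to within a factor $\log p$. The formula (1.2) can be evaluated in the standard examples.

**Corollary 1.** *Let $1\le w\le2$ and $\log p\ll n<p$. Under the matrix $\ell_w$ norm, $R_n(\mathcal E^*(A))$ has the order shown in Table 1. In the first row we assume $k\ge1$ and $4k\log p\le\min(n,p^{1-\delta})$. In the other rows $M,\alpha>0$ and $\eta\in(0,1)$ are fixed.*

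Table 1. Minimax rates with unknown labels, and the risk bound for thresholding.

| Envelope | Minimax rate | Thresholding |
|---|---|---|
| $\rho$ times the adjacency matrix of any graph of maximum degree $k$ | $k^{2/w}\frac{\log p}{n}$ | $k^2\frac{\log p}{n}$ |
| $M\eta^{\lvert i-j\rvert}$ | $\frac{\log p}{n}\log^{2/w}\big(\frac{n}{\log p}\big)$ | $\frac{\log p}{n}\log^{2}\big(\frac{n}{\log p}\big)$ |
| $M\lvert i-j\rvert^{-\alpha-1}$ | $\big(\frac{\log p}{n}\big)^{\min\{1-\frac1{w(\alpha+1)},\ \frac{2\alpha}{2\alpha+1}\}}$ | $\big(\frac{\log p}{n}\big)^{\frac{\alpha}{\alpha+1}}$ |

The $\ell_1$ norm turns out to be exceptional. Taking $B$ to be one column of $A\wedge\lambda$ shows that $\omega_1(A,\lambda)\asymp\|A\wedge\lambda\|_1$, so (1.2) is then the usual bound for thresholding (Bickel and Levina (2008b), Cai and Zhou (2012a)). Thus, under the conditions of Theorem 1, thresholding is rate optimal in $\ell_1$ among permutation-invariant estimators, whatever the envelope. The gaps that Xue and Zou found between thresholding and tapering cannot be closed without information about the ordering.

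For $1<w\le2$ the conclusion changes. In both decay spaces the thresholding bound is attained, because a block of entries below the threshold is erased. Over $\mathcal H_\alpha$ this is worse than the optimum by a power of $n/\log p$. When $1<w<2$ and $p$ is polynomial in $n$, our estimator even improves on the tapering bound (B.1) of Sun and Zhang (2012), without using the ordering.

The first row of Table 1 shows that knowing a covariance graph only up to isomorphism reduces the spectral rate from $k^2\log p/n$ (Cai and Zhou (2012b)) to $k\log p/n$. For disjoint cliques with known labels the risk is $O((k+\log p)/n)$, so the factor $\log p$ in (1.3) cannot be improved.

Earlier bounds of tapering type use a known ordering (Cai, Zhang and Zhou (2010), Cai and Yuan (2012)), a known mask (Levina and Vershynin (2012), Chen, Gittens and Tropp (2012)), or a known graph (Bien (2019)). Wagaman and Levina (2009) proposed estimating an ordering and then banding. Minimax results for matrices with unknown permutations, such as Flammarion, Mao and Rigollet (2019) and Han, Rigollet and Stepaniants (2023), concern Frobenius loss. In an operator norm, a union bound over all $p!$ labelings costs $p\log p/n$, which is useless for $p>n$. The next section avoids this cost.

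## 2. Double Thresholding without an Ordering?

The double thresholding rule of Xue and Zou selects subdiagonals and then individual entries. We pursue the same aim with a different estimator, which needs neither the ordering nor the envelope.

Let $\mathfrak A$ be a finite family of envelopes, closed under relabeling. Each member carries an integer $k(A)\ge0$, unchanged by relabeling, which can be thought of as its number of free parameters. The family has *complexity* $D\ge1$ if, for every $s\ge1$ and every set $I$ of at most $s$ indices, the members with $k(A)\le s$ have at most $p^{Ds}$ different restrictions to $I\times I$. The relabelings of a single envelope, with $k(A)=0$, have complexity 1.

In this section we put $\lambda=\sqrt{D\log p/n}$ and assume that

$$\lambda\le1,\qquad\omega_2(A,\lambda)\le1,\qquad k(A)\lambda^2\le1\qquad\text{for all }A\in\mathfrak A.\tag{2.1}$$

We define finite sets $\mathcal W_s$ of test matrices. Let $\mathcal W_1=\{\lambda e_ie_j^T:1\le i,j\le p\}$. For $2\le s\le2p$, choose

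- $A,A'\in\mathfrak A$, and put $H=A+A'$ and $k=\max\{k(A),k(A')\}$;
- distinct pairs $(i_m,\tau_m)\in\{1,\dots,p\}\times\{1,2\}$, for $m=1,\dots,s$;
- numbers $\xi_m\in[-1,1]\cap(4p)^{-1}\mathbb Z$ and $h_m\in\{\lambda/p,2\lambda/p,\dots,p\lambda\}$.

For $l<m$ with $\tau_l\ne\tau_m$ and $i_l\ne i_m$, set

$$\beta_{ml}=\operatorname{sgn}(\xi_m\xi_l)\min\{\lambda^2|\xi_l|/h_m,\ H_{i_mi_l}\},\tag{2.2}$$

where the cap $H_{i_mi_l}$ is omitted if $m\le k$. All other $\beta_{ml}$ are zero. We put $W=\sum_{m,l}\beta_{ml}e_{i_m}e_{i_l}^T$ in $\mathcal W_s$ whenever $\sum_l\beta_{ml}^2\le\lambda^2$ for every $m$. With $\langle W,\Delta\rangle=\operatorname{tr}(W^T\Delta)$, these tests define the norm

$$\Phi(\Delta)=\max_{s}\max_{W\in\mathcal W_s}\frac{|\langle W,\Delta\rangle|}{s\lambda^2}.$$

For Theorem 1 we take $\mathfrak A$ to be the relabelings of $A$ and use

$$\hat\Sigma\in\arg\min_{\Gamma\in\mathcal E^*(A)}\Phi(S-\Gamma).\tag{2.3}$$

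This is a nonconvex version of the polyhedral estimate of Juditsky and Nemirovski (2020).

For a general family, fix $w\in[1,2]$, let $\Gamma^\circ$ be the off-diagonal part of $\Gamma$, and put

$$\operatorname{pen}(\Gamma)=\min_{A\in\mathfrak A}\Big\{\lambda(1+k(A))^{1/w}+\omega_w(A,\lambda)+\big\|(|\Gamma^\circ|-A)_+\wedge\lambda\big\|_w\Big\}.$$

Let $\tilde\Sigma$ minimize $\operatorname{pen}(\Gamma)$ over symmetric $\Gamma$ with $\Phi(S-\Gamma)\le200\rho$. Averaging over relabelings makes either estimator permutation-invariant and preserves its risk bound.

**Theorem 3.** *Under (2.1), every covariance matrix with $\|\Sigma\|_2\le\rho$ satisfies*

$$\mathrm E\|\tilde\Sigma-\Sigma\|_w^2\le C\operatorname{pen}(\Sigma)^2,$$

*where $C$ depends only on $\rho$.*

The part of $\Sigma$ below the best envelope is charged at the rate of Theorem 1, and the excess at the thresholding rate. We give three examples for $w=2$. Each uses the bound $\omega_2(A,\lambda)\le2\lambda\sqrt k$ for envelopes with at most $k$ nonzero entries per row, which is proved with Corollary 1.

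- **Unknown subdiagonals.** Take $a_{ij}=\rho\,I\{|\pi(i)-\pi(j)|\in L\}$, where $\pi$ is any permutation and $L\subset\{1,\dots,p-1\}$ has at most $n/(16\log p)$ elements. Let $k(A)$ be the smallest $|L|$ representing $A$. Then $D=2$, and
$$\mathrm E\|\tilde\Sigma-\Sigma\|_2^2\le C\min_{\pi,L}\Big[\frac{(1+|L|)\log p}{n}+\Big(\max_i\sum_{j\ne i:\,|\pi(i)-\pi(j)|\notin L}|\sigma_{ij}|\wedge\lambda\Big)^2\Big].$$
The choice $L=\emptyset$ gives the thresholding bound. The choice $L=\{1,\dots,k\}$ gives the rate $(\log p/n)^{2\alpha/(2\alpha+1)}$ over the bandable class of Bickel and Levina (2008a), with neither $\alpha$ nor the ordering known. The rate is unchanged if the large covariances lie at unknown lags, as in Model 4 of Xue and Zou.

- **Unknown locations.** Take $a_{ij}=\rho\,I\{|t_i-t_j|_2\le r\}$ for arbitrary $r$ and sites $t_i\in\mathbb R^d$, with $k(A)=0$, keeping the envelopes that satisfy (2.1). Since $m$ quadratics in $N$ variables have at most $(Cm)^N$ strict sign patterns (Warren (1968)), we have $D=O(d)$. Suppose that $d$ is fixed, balls of radius $r\ge1$ contain $O(r^d)$ sites, and $|\sigma_{ij}|\le M(1+|t_i-t_j|_2)^{-d-\alpha}$. For $\log p\ll n$, balancing $\lambda^2r^d$ and $r^{-2\alpha}$ gives the rate $(\log p/n)^{2\alpha/(2\alpha+d)}$, although the sites are never observed.

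- **Unknown graphs.** The graphs of maximum degree at most $k$, with $k(A)=0$, have $D=k$. Theorem 3 returns $k^2\log p/n$, the minimax rate of Cai and Zhou (2012b). Hence the dependence on $D$ cannot be removed.

Our results are information-theoretic, and we have no polynomial-time algorithm for either estimator. Unlabeled decay spaces contain sparse principal component models, so computational obstacles like those of Berthet and Rigollet (2013) should be expected.

## Appendix

An admissible norm has three properties that we use freely:

- $\|\Delta\|\le\|\Delta'\|$ whenever $|\Delta|\le\Delta'$;
- $\max|\Delta_{ij}|\le\|\Delta\|\le p\max|\Delta_{ij}|$;
- $\|\Delta\|=\max|\Delta_{ii}|$ for diagonal $\Delta$.

The norm $E$ and the dual $F^*$ of $F$ lie between $|\cdot|_\infty$ and $|\cdot|_1$. By rescaling $B$, and by splitting it as $B\wedge A+(B-B\wedge A)$,

$$\omega(A,ut)\le u\,\omega(A,t)\quad(u\ge1),\qquad\omega(A+A',t)\le\omega(A,t)+\omega(A',t).\tag{A.1}$$

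The following two lemmas are stated in the setting of Section 2.

**Lemma 1.** *If $\|\Sigma\|_2\le\rho$ and $u\ge11$, then $\Pr\{\Phi(S-\Sigma)>13\rho u\}\le3p^{10-u}$. In particular, $\mathrm E\,\Phi(S-\Sigma)^4\le C$.*

**Proof.** We first count the tests of length $s$. If $k\ge s$, the test does not depend on $H$ or on the value of $k$. Otherwise $H$ has at most $p^{2Ds}$ restrictions to the chosen indices. Thus

$$|\mathcal W_s|\le(s+1)\{2p(8p+1)p^2\}^sp^{2Ds}\le p^{10Ds}.$$

Splitting $W\in\mathcal W_s$ according to $\tau_m$ gives two matrices with at most $s$ nonzero rows in all, each of Euclidean length at most $\lambda$. So the Frobenius norm satisfies $\|W\|_{\rm Fr}\le\lambda\sqrt{2s}$.

For the same reason, the terms with $m\le k$ have total spectral norm at most $\lambda\sqrt{2k}\le\sqrt2$. The other terms form two matrices whose absolute values lie in $\mathcal K(H,\lambda)$. Each has spectral norm at most $\omega_2(H,\lambda)\le2$. Hence $\|W\|_2\le6$. Both bounds also hold on $\mathcal W_1$.

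The tail bound for Gaussian quadratic forms (Boucheron, Lugosi and Massart (2013), Example 2.12) gives

$$\Pr\big\{|\langle W,S-\Sigma\rangle|>2\rho\|W\|_{\rm Fr}\sqrt{t/n}+2\rho\|W\|_2\,t/n\big\}\le2e^{-t}.$$

For $t=uDs\log p=usn\lambda^2$, the threshold is at most $(2\sqrt{2u}+12u)\rho s\lambda^2\le13\rho us\lambda^2$. A union bound gives total probability at most $2\sum_{s\ge1}p^{(10-u)Ds}\le3p^{10-u}$. ∎

Let $\nu_k$ be the supremum of $|x|_1|y|_2+|x|_2|y|_1$ over $k$-sparse vectors with $|x|_E\le1$ and $|y|_{F^*}\le1$. Then $\nu_0=0$. For the $\ell_w$ norm with $w\le2$, Hölder's inequality gives $\nu_k\le2k^{1/w}$.

**Lemma 2.** *Let $A,A'\in\mathfrak A$, $H=A+A'$ and $k=\max\{k(A),k(A')\}$. If $\Delta$ and $Q\ge0$ are symmetric and $|\Delta^\circ|\le H+Q$, then, for every admissible norm,*

$$\|\Delta\|\le5\{1+\Phi(\Delta)\}\{\lambda+\lambda\nu_k+\omega(H,\lambda)\}+2\|Q\|.$$

The proof splits each row into a tested part and a bias, as in Donoho (1994), and sums by parts along sorted coordinates, as in Bellec, Lecué and Tsybakov (2018). The additional step is to rank rows and columns together and charge each entry to the later of the two. The first $s$ terms then involve only $s$ labels.

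**Proof.** The diagonal of $\Delta$ has norm at most $\lambda\Phi(\Delta)$. Choose $x,y$ in the unit balls of $E,F^*$ with $y^T\Delta^\circ x=\|\Delta^\circ\|$, and round their coordinates toward zero to multiples of $1/(4p)$. Each vector stays in its ball and moves by at most $1/4$ in its norm. So the rounded vectors satisfy $\|\Delta^\circ\|\le2y^T\Delta^\circ x$.

Give the pair $v=(i,1)$ the weight $\xi_v=x_i$, and the pair $v=(i,2)$ the weight $\xi_v=y_i$. For $v=(i,2)$ put

$$g_v=\max\Big\{\sum_jb_j|x_j|:\ 0\le b_j\le H_{ij},\ |b|_2\le\lambda\Big\},$$

and for $v=(i,1)$ use $y$ in place of $x$. The maximizers form the rows of two matrices $B_1,B_2\in\mathcal K(H,\lambda)$, so

$$\sum_v|\xi_v|g_v=|x|^TB_1|y|+|y|^TB_2|x|\le2\omega(H,\lambda).$$

Round $g_v\le\lambda\sqrt p$ up to the nearest positive multiple $h_v$ of $\lambda/p$, and list the $2p$ pairs in decreasing order of $u_v=|\xi_v|h_v$.

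Next we adjust the first $k$ pairs. Let $x',y'$ be the parts of $x,y$ that they carry. For each of these pairs, raise $h_v$ if necessary to the first grid value that is at least $\lambda|x'|_2$ when $v=(i,2)$, or at least $\lambda|y'|_2$ when $v=(i,1)$. Update $u_v$ and re-sort these pairs among themselves. Numbering all pairs as $(i_m,\tau_m)$ in the resulting order, we have $u_1\ge\dots\ge u_{2p}\ge u_{2p+1}:=0$ and

$$\sum_mu_m\le2\omega(H,\lambda)+\lambda\nu_k+2\lambda.\tag{A.2}$$

Define $\beta_{ml}$ by (2.2) and let $r_m^2=\sum_l\beta_{ml}^2$. For $m\le k$, the adjustment ensures that $r_m\le\lambda$. For $m>k$, (2.2) gives $\sum_l|\beta_{ml}\xi_l|\ge h_mr_m^2/\lambda^2$. If $r_m>\lambda$, the vector $(\lambda|\beta_{ml}|/r_m)_l$ would be feasible in the definition of $g_m$ and would give $g_m\ge h_mr_m/\lambda>h_m$, which is false. Therefore $r_m\le\lambda$, the vector $(|\beta_{ml}|)_l$ is itself feasible, and

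$$\sum_l|\beta_{ml}\xi_l|\le h_m\qquad(m>k).\tag{A.3}$$

It follows that $W_s=\sum_{l<m\le s}\beta_{ml}e_{i_m}e_{i_l}^T$ belongs to $\mathcal W_s$ for every $s\ge2$, while $W_1=0$.

By the symmetry of $\Delta$,

$$y^T\Delta^\circ x=\sum\lambda^{-2}u_m\beta_{ml}\Delta_{i_mi_l}+\sum(\xi_m\xi_l-\lambda^{-2}u_m\beta_{ml})\Delta_{i_mi_l},$$

where both sums run over $l<m$ with $\tau_l\ne\tau_m$ and $i_l\ne i_m$. Summation by parts turns the first sum into

$$\lambda^{-2}\sum_s(u_s-u_{s+1})\langle W_s,\Delta\rangle\le\Phi(\Delta)\sum_ss(u_s-u_{s+1})=\Phi(\Delta)\sum_mu_m.$$

In the second sum, each coefficient is at most $|\xi_m\xi_l|$ in absolute value, and it vanishes unless $m>k$ and $|\beta_{ml}|=H_{i_mi_l}$. Each nonzero term is thus at most $|\xi_m\xi_l|(|\beta_{ml}|+Q_{i_mi_l})$. By (A.3), the second sum is at most $\sum_mu_m+\|Q\|$. Now apply (A.2). ∎

**Proof of Theorem 1.** *Upper bound.* For the estimator (2.3), $\Delta=\hat\Sigma-\Sigma$ satisfies $\Phi(\Delta)\le2\Phi(S-\Sigma)$ and $|\Delta^\circ|\le A^\pi+A^{\pi'}$ for some $\pi,\pi'$. Lemma 2 with $k=0$ and $Q=0$, together with (A.1) and Lemma 1, gives (1.1).

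*Lower bound.* As in Cai and Zhou (2012b), we argue one row at a time, using a mixture within the row. Here the mixture comes from the unknown labels. For later use, Steps 1–3 allow any sample size $m$ and any $t\le\lambda$.

*Step 1: the diagonal.* Compare $I_p$ with the uniform mixture of $I_p+\zeta e_ie_i^T$, $1\le i\le p$, where $\zeta^2=\frac14\min(1,\log p/m)$. The $\chi^2$ divergence is $\{(1-\zeta^2)^{-m/2}-1\}/p\le p^{-3/4}<1/2$. Le Cam's lemma gives

$$R_m(\mathcal E(A))\ge c\min(1,\log p/m).\tag{A.4}$$

*Step 2: a subfamily.* Let $B\in\mathcal K(A,t)$ attain $\omega=\omega(A,t)$. One of $\|B\|$ and $\|B^T\|$ is at least $\omega/2$. So there are $x,y\ge0$, one in the unit ball of $E$ and the other in that of $F^*$, with $y^TBx\ge\omega/2$. Averaging over subsets of size $\lfloor p/2\rfloor$, we find a set $J$ whose complement $T$ has $|T|\ge p/2$ and

$$\sum_{r\in T,\,i\in J}y_rB_{ri}x_i\ge\omega/8.$$

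Fix $0<\varepsilon\le1/2$. For $r\in T$ let $b_r=\varepsilon(B_{ri}I\{i\in J\})_i$, and let $b_0=0$. A *configuration* is a map $z:T\to T\cup\{0\}$ whose nonzero values are distinct. Put

$$\Sigma(z)=I_p+\sum_{j\in T}(e_jb_{z_j}^T+b_{z_j}e_j^T).$$

Since $\|B\|_2\le\omega_2(A,t)\le1$, the eigenvalues of $\Sigma(z)$ lie in $[1/2,3/2]$. Extending $z$ to a permutation of $T$ shows that $\Sigma(z)\in\mathcal E^*(A)$. If every $z_j\in\{0,j\}$, then $\Sigma(z)\in\mathcal E(A)$.

Draw $z$ from a prior, the data $X$ from $\Sigma(z)$, and a conditionally independent $z'$ from the posterior given $X$. Every estimator satisfies $\mathrm E\|\Sigma(z)-\Sigma(z')\|\le2\,\mathrm E\|\hat\Sigma-\Sigma(z)\|$.

Let $\tilde x$ be $x$ restricted to $J$. Let $\tilde y_j=y_{z_j}$ if $j\in T$, $z_j\ne0$ and $z'_j=0$, and let $\tilde y_j=0$ otherwise. These vectors lie in the same unit balls as $x$ and $y$. As the matrices are symmetric, $\|\Sigma(z)-\Sigma(z')\|\ge\tilde y^T\{\Sigma(z)-\Sigma(z')\}\tilde x$. Taking expectations gives

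$$2\,\mathrm E\|\hat\Sigma-\Sigma(z)\|\ge\frac{\varepsilon\omega}{8}\min_{r\in T}\sum_{j\in T}\Pr(z_j=r,\ z_j'=0).\tag{A.5}$$

*Step 3: likelihood ratios.* Fix $j$ and the other values $z_{-j}$, and let $\mathrm E_0$ refer to the data under $z_j=0$. For $r$ not used by $z_{-j}$, let $L_r$ be the likelihood ratio of $z_j=r$ to $z_j=0$. Let $V$ be the covariance matrix of the variables other than $j$, so that $\|V^{-1}\|_2\le2$.

After whitening those variables, $z_j=r$ gives the covariance matrix $I_p+M_r$, where $M_r=e_jc_r^T+c_re_j^T$ and $c_r=V^{-1/2}b_r$ is orthogonal to $e_j$. A Gaussian integral yields

$$\mathrm E_0L_rL_{r'}=\det(I_p-M_rM_{r'})^{-m/2}=(1-\theta_{rr'})^{-m},\qquad\theta_{rr'}=b_r^TV^{-1}b_{r'},\tag{A.6}$$

with $|\theta_{rr'}|\le2\varepsilon^2t^2\le1/2$.

*Step 4: hiding the rows.* Take $m=n$ and $t=\lambda$. Give $z$ prior weight proportional to $\kappa^{\#\{j:z_j\ne0\}}$, where $\kappa=1/(8p)$. Then

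$$\Pr(z_j=r)=\kappa\Pr(z_j=0,\ r\text{ unused})\le\kappa.$$

The events $\{z_j\ne0\}$ and $\{r\text{ used}\}$ therefore each have probability at most $1/8$, and so $\Pr(z_j=r)\ge3\kappa/4$.

Let $U=\kappa\sum_rL_r$, summed over the $r$ not used by $z_{-j}$. Then $\Pr(z_j\ne0\mid X,z_{-j})=U/(1+U)$ and $\mathrm E_0U\le1/8$. By (A.6),

$$\mathrm E_0L_r^2\le p^{4\varepsilon^2},\qquad|\mathrm E_0L_rL_{r'}-1|\le2n|\theta_{rr'}|\,p^{4\varepsilon^2}.$$

Moreover,

$$\sum_{r'}|\theta_{rr'}|\le\sqrt p\,\varepsilon\|B\|_2\,|V^{-1}b_r|_2\le2\varepsilon^2\sqrt p\,\lambda\,\omega_2(A,\lambda).$$

The assumption $n\,\omega_2(A,\lambda)^2\le p^{1-\delta}$ now gives

$$\operatorname{Var}_0U\le v:=\frac{\varepsilon^2}{16}\,p^{4\varepsilon^2-\delta/2}\sqrt{\log p}.$$

Given $z_{-j}$, the density of $X$ relative to its law under $z_j=0$ is at most $1+U$. On $\{U>1/4\}$ we have $1+U\le80(U-\mathrm E_0U)^2$. Hence $\Pr(U>1/4)\le80v$.

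Put $q=\Pr(z_j\ne0\mid X)$ and $G=\{q>1/2\}$. Since $q\le1/4+\Pr(U>1/4\mid X)$, Markov's inequality gives $\Pr(G)\le320v$. Choose $\varepsilon$, depending only on $\delta$, so small that $320v\,p^{4\varepsilon^2}\le1/16$ for all $p$. By the Cauchy–Schwarz inequality,

$$\Pr(G,\ z_j=r)=\kappa\,\mathrm E\big[L_r\,I\{z_j=0,\ r\text{ unused}\}\,I_G\big]\le\kappa\{p^{4\varepsilon^2}\Pr(G)\}^{1/2}\le\frac\kappa4.$$

Consequently,

$$\Pr(z_j=r,\ z_j'=0)=\mathrm E[I\{z_j=r\}(1-q)]\ge\frac12\Big(\frac{3\kappa}4-\frac\kappa4\Big)=\frac\kappa4.$$

The minimum in (A.5) is thus at least $|T|\kappa/4\ge1/64$. Together with (A.4), this proves (1.2). ∎

**Proof of Theorem 2.** The first inequality follows from $\mathcal E(A)\subset\mathcal E^*(A)$. For the second, let $m\ge n/\log p$, and use Steps 1–3 with $t=m^{-1/2}$ and $\varepsilon=1/2$. Let the $z_j$ be independent and uniform on $\{0,j\}$.

By (A.6), $\mathrm E_0L_j^2\le\{1-1/(2m)\}^{-m}\le2$. Conditioning on $z_{-j}$ and then applying the Cauchy–Schwarz inequality,

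$$\Pr(z_j=j,\ z'_j=0)=\mathrm E\operatorname{Var}(I\{z_j=j\}\mid X)\ge\min_{z_{-j}}\frac12\,\mathrm E_0\frac{L_j}{1+L_j}\ge\min_{z_{-j}}\frac{1}{2\,\mathrm E_0[L_j(1+L_j)]}\ge\frac16.$$

So (A.4) and (A.5) give

$$R_m(\mathcal E(A))\ge c\{\min(1,\log p/m)+\omega(A,m^{-1/2})^2\}.$$

Take $m=\lceil n/\log p\rceil$ and $m=n$, and compare with (1.1) using (A.1). ∎

**Proof of Theorem 3.** Put $\Delta=\tilde\Sigma-\Sigma$, and suppose first that $\Phi(S-\Sigma)\le200\rho$. Then $\operatorname{pen}(\tilde\Sigma)\le\operatorname{pen}(\Sigma)$ and $\Phi(\Delta)\le400\rho$. In particular, $|\Delta_{ij}|\le400\rho\lambda$. If $A$ and $A'$ attain the penalties of $\Sigma$ and $\tilde\Sigma$, then Lemma 2 applies with

$$Q=400\rho\big\{(|\Sigma^\circ|-A)_+\wedge\lambda+(|\tilde\Sigma^\circ|-A')_+\wedge\lambda\big\}.$$

It gives $\|\Delta\|_w\le C\{\operatorname{pen}(\Sigma)+\operatorname{pen}(\tilde\Sigma)\}\le2C\operatorname{pen}(\Sigma)$.

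The complementary event has probability at most $3p^{-4}$ by Lemma 1, and on it $\|\Delta\|_w\le2p\lambda\,\Phi(S-\Sigma)$. By the Cauchy–Schwarz inequality it contributes at most $C\lambda^2\le C\operatorname{pen}(\Sigma)^2$ to the risk. ∎

**Proof of Corollary 1.** We evaluate $\omega_w(A,\lambda)$. In each case, the value at $w=2$ verifies both conditions of Theorem 1. Let $B\in\mathcal K(A,\lambda)$, and recall that $\|B^T\|_w=\|B\|_{w/(w-1)}$.

*Graphs.* Clearly $\|B\|_1\le\lambda k$ and $\|B\|_\infty\le\lambda\sqrt k$. Summing $(Bx)_i^2\le\lambda^2\sum_{j:a_{ij}>0}x_j^2$ over $i$ gives $\|B\|_2\le\lambda\sqrt k$. By Riesz–Thorin interpolation, $\omega_w\le2\lambda k^{1/w}$. A single column with $k$ entries equal to $\lambda$ gives $\omega_w\ge\lambda k^{1/w}$.

*Geometric decay.* Let $k=\lceil\log(1/\lambda)/\log(1/\eta)\rceil$. The entries of $A$ at lags up to $k$ are at least $c\lambda$, and the remaining entries have row and column sums $O(\lambda)$. The preceding argument gives $\omega_w\asymp\lambda k^{1/w}$.

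*Polynomial decay.* Let $k_1=\lfloor\lambda^{-1/(\alpha+1)}\rfloor$ and $k_2=\lfloor\lambda^{-2/(2\alpha+1)}\rfloor$. The set $\mathcal K(A,\lambda)$ contains a single column with $k_1$ entries $c\lambda$. It also contains a $k_2\times k_2$ block with off-diagonal entries $c\lambda/\sqrt{k_2}$. Therefore

$$\omega_w\gtrsim\lambda^{1-1/(w(\alpha+1))}+\lambda^{2\alpha/(2\alpha+1)}.$$

In the other direction,

$$\|B\|_1\le\|A\wedge\lambda\|_1\lesssim\lambda^{\alpha/(\alpha+1)},\qquad\|B\|_\infty\lesssim\lambda\sqrt{k_2}+k_2^{-\alpha}\lesssim\lambda^{2\alpha/(2\alpha+1)}.$$

By interpolation, it remains to prove that

$$\|B\|_w\lesssim\lambda^{2\alpha/(2\alpha+1)}\qquad\text{at }w=\frac{2\alpha+1}{\alpha+1}\in(1,2).\tag{A.7}$$

Take a uniformly shifted system of dyadic intervals of integers, with lengths $2^l$ for $0\le l\le\lceil\log_2 4p\rceil$. Assign to the entry $(j,i)$ the level $l$ with $2|i-j|\le2^l<4|i-j|$. That entry is at most $a_l=M(2^l/4)^{-\alpha-1}$, and $i,j$ share an interval of level $l$ with probability at least $1/2$. Let $B'$ keep only the entries for which this happens. Then $B\le2\,\mathrm EB'$, so it suffices to bound $B'$ for a fixed shift.

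Let $x$ have positive coordinates. For an interval $I$ of level $l$ that meets $\{1,\dots,p\}$, put

$$\phi_I(t)=\sum_{i\in I}\min(a_lx_i,\ \lambda^2x_i^2/t).$$

Working downward, define $t_I>0$ by $t_I=t_{\text{parent}(I)}+\phi_I(t_I)$, with parent value zero at the top level. For a given $j$, let $I_0\subset I_1\subset\cdots$ be the intervals containing it, with values $t_0\ge t_1\ge\cdots$.

If $0\le b\le a$ and $s,t>0$, then $bs\le tb^2/\lambda^2+\min(as,\lambda^2s^2/t)$. Applying this with $t=t_0$, and then telescoping, gives

$$(B'x)_j\le t_0+\sum_l\phi_{I_l}(t_0)\le2t_0,\qquad t_0^w\le w\sum_lt_l^{w-1}\phi_{I_l}(t_l).$$

Now sum over $j$, noting that an interval of level $l$ contains at most $2^l$ indices. Put $r_{il}=a_lt_I/(\lambda^2x_i)$, where $I$ is the interval of level $l$ containing $i$. We obtain

$$|B'x|_w^w\le C\lambda^{2(w-1)}\sum_ix_i^w\sum_l2^la_l^{2-w}\min(r_{il}^{w-1},\ r_{il}^{w-2}).$$

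Since $2-w=1/(\alpha+1)$, the factor $2^la_l^{2-w}$ is constant. Since $r_{i,l+1}\le r_{il}/2$ and $1<w<2$, the inner sum is bounded by two geometric series. Thus $\|B'\|_w\lesssim\lambda^{2(1-1/w)}$, which is (A.7). ∎
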